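# Semi-supervised Graph Clustering with a Free Number of Clusters: A Ratio Below 3/2 for Chordal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph clustering one turns a graph into a disjoint union of cliques by adding and deleting as few edges as possible. In the semi-supervised version considered here, the vertices are grouped into blocks that may not be split, and a conflict graph lists the pairs of blocks that may not share a cluster. The number of clusters is not prescribed. For arbitrary conflict graphs, approximation ratios below 2 are hard to attain under the Unique Games Conjecture.

We give a randomized polynomial time $(22/15+\varepsilon)$-approximation algorithm for all chordal conflict graphs. This covers any number of seed sets, negative labels, and several disjoint families of seed sets. The best previous ratio was $1.92+\varepsilon$, even for one family of single seeds. The main tool is a rounding of the cluster linear program that preserves arbitrary pairwise constraints and loses a factor of at most $22/15<1.467$.

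We also prove two limits. Under the Small Set Expansion Hypothesis, every constant ratio below $3/2$ is NP-hard for bipartite conflict graphs. If the number of clusters is prescribed, the chordal case is NP-hard to approximate within $n^{1/2-\varepsilon}$.

**Keywords:** Graph clustering · Semi-supervised clustering · Approximation algorithm · Performance guarantee

## 1 Introduction

Graph clustering, also called correlation clustering, represents objects by vertices and similarity by edges. In semi-supervised clustering some facts about the desired partition are known in advance and must be respected. We ask how much this requirement costs in approximation ratio, and how the answer depends on the form of the supervision.

All graphs are simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are its *clusters*. For graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ put $\rho(G_1,G_2)=|E_1\triangle E_2|$. We write $n=|V|$. Three problems are relevant.

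**SSGC$_k$ (Set Semi-supervised Graph $k$-Clustering)** [13]. The input is a graph $G=(V,E)$ and disjoint nonempty *seed sets* $Z_1,\dots,Z_k\subseteq V$. Minimize $\rho(G,M)$ over the cluster graphs $M$ on $V$ with exactly $k$ clusters, the $i$-th of which contains $Z_i$.

**OSGC (Open Semi-supervised Graph Clustering).** The same problem, except that $k$ is part of the input and $M$ may have additional clusters without seeds.

**CGC (Constrained Graph Clustering).** The input is a graph $G=(V,E)$, a partition of $V$ into *blocks*, and a *conflict graph* $H$ whose vertices are the blocks. A subset of $V$ is *feasible* if it is a union of blocks that are pairwise nonadjacent in $H$. Minimize $\rho(G,M)$ over the cluster graphs $M$ on $V$ all of whose clusters are feasible.

Problem **OSGC** is the case of **CGC** in which $H$ is a clique on the seed sets and every other vertex is an isolated block. Several other forms of supervision also give chordal conflict graphs:

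- Negative labels ("this object is not in class $i$") added to the seeds give a split graph.
- Several seed families on disjoint sets of objects give a disjoint union of cliques. So does the rule "at most one record from each source".
- The rule that objects observed during overlapping time intervals are different gives an interval graph.

In 2004, Bansal, Blum, and Chawla [4] gave a constant ratio for clustering without constraints. In 2009, van Zuylen and Williamson [18] gave ratio 3 for **CGC**. In 2020, Il'ev, Il'eva, and Morshinin [13] gave a local search algorithm with ratio 2 for **SSGC$_2$**.

In 2024, Cao et al. [6] introduced the *cluster LP*. Without constraints they obtained ratio $1.485+\varepsilon$, and they showed that the integrality gap is at least $4/3$. See [11, 19] for later improvements without constraints. In 2025, Kalavas, Kipouridis, and Varma [14] showed that a solution of the constrained cluster LP would give a ratio below 2.

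In 2026, constant ratios below 2 for **CGC** were shown to be hard under the Unique Games Conjecture [1, 3], and Cao and Xu [7] gave an algorithm matching this bound. In the same year, García-Soriano and Schohn [11] obtained ratio $1.92+\varepsilon$ for **OSGC** with one-element seed sets.

In this paper we prove that the cluster LP has integrality gap at most $22/15$ under arbitrary constraints (Theorem 1). We solve this LP almost optimally for chordal conflict graphs and some other classes. This gives ratio $22/15+\varepsilon$ for those classes and for **OSGC** (Theorems 2 and 3).

Under the Small Set Expansion Hypothesis, such a ratio is NP-hard for bipartite conflict graphs (Theorem 4). The lower bounds of [1, 3] come from vertex cover, which is easy on bipartite graphs. So vertex cover is not the only obstacle created by supervision.

Our algorithm does not keep the number of clusters equal to $k$, and we claim no ratio for **SSGC$_k$** itself. For chordal constraints in general, this freedom is necessary (Theorem 5).

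We use several known ideas. Combining a rounding in the style of Kleinberg and Tardos [15] with a pivot rounding [2], and analyzing the latter by budgets, triples and a covariance inequality, is the method of [6]. Random radii are a standard device [5]. Solving the cluster LP by approximate dual separation is due to [11]. Comparing a cluster with the neighborhood of its best vertex follows [4, 13].

## 2 Problem CGC

### 2.1 Notation and Auxiliary Propositions

Let $M^*$ be an optimal solution and put $\rho^*=\rho(G,M^*)$. Let $N[v]$ be the closed neighborhood of $v$ in $G$. For $S\subseteq V$, let $e(S)$ be the number of edges inside $S$ and let $\operatorname{vol}(S)$ be the sum of the degrees of its vertices. Define

$$f(S)=\frac12\sum_{v\in S}|N[v]\triangle S|=\frac12\operatorname{vol}(S)+\binom{|S|}{2}-2e(S).\tag{1}$$

Then $\rho(G,M)$ is the sum of $f$ over the clusters of $M$. The cluster LP has a variable $\lambda_S\ge0$ for each nonempty feasible set $S$:

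$$\text{minimize }\ \operatorname{val}(\lambda)=\sum_S\lambda_Sf(S)\quad\text{subject to}\quad\sum_{S\ni v}\lambda_S=1\quad(v\in V).\tag{2}$$

Put $y_{uv}=\sum_{S\ni u,v}\lambda_S$, so that $y_{vv}=1$. Summing over unordered pairs of distinct vertices,

$$\operatorname{val}(\lambda)=\sum_{uv\in E}(1-y_{uv})+\sum_{uv\notin E}y_{uv}.\tag{3}$$

Call a class of conflict graphs *tractable* if, for each fixed $m$, the following *selection problem* is solvable in polynomial time on that class. We are given rational vertex weights, a partition $V_1,\dots,V_m$ of $V$, and integers $n_1,\dots,n_m$. We must find a feasible set $S$ of minimum weight with $|S\cap V_i|=n_i$ for all $i$, if one exists.

**Lemma 1.** *The following classes are tractable: chordal graphs, graphs of bounded treewidth, and graphs with polynomially many maximal independent sets.*

*Proof.* In the first two cases we can compute a tree decomposition of $H$ in which every bag has polynomially many independent subsets. For a chordal graph we take a clique tree. Root the tree. For each bag, each independent subset of it, and each of the at most $(n+1)^m$ count vectors, store the least weight of an independent set in the subtree with this trace on the bag and these counts. The children are merged one at a time. Traces must agree on common blocks, and counts and weights are added, with common blocks counted once. This takes polynomial time.

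In the third case, list all maximal independent sets [17] and apply the same method to each of them, viewed as an edgeless graph. ∎

**Lemma 2.** *Fix a tractable class and $0<\varepsilon\le1$. Given $\pi\in\mathbb Q^V$, one can find in polynomial time a nonempty feasible set $S$ such that, for every nonempty feasible set $C$,*

$$f(S)-\pi(S)\le(1+\varepsilon)f(C)-\pi(C).\tag{4}$$

*Proof.* We generate polynomially many candidates and return the one minimizing $f-\pi$. It suffices to show that for each $C$ some candidate satisfies (4). Every object below that depends on $C$ ranges over a polynomial number of possibilities, and we try all of them.

Put $s=|C|$ and choose $w\in C$ minimizing $d=|N[w]\triangle C|$. By (1), $f(C)\ge sd/2$.

*Case 1: $d\le\varepsilon s/2$.* By (1), $f$ is a multilinear quadratic polynomial in the indicator vector of $S$, with quadratic coefficients $\pm1$. Expanding it at the indicator vector of $N[w]$ gives an affine function $L$ such that

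$$|f(S)-L(S)|\le\tfrac12|S\triangle N[w]|^2\quad\text{for all }S.$$

Minimize $L-\pi$ over the feasible sets that have the same counts as $C$ in $N[w]$ and in its complement. The result $S$ has $|S\triangle N[w]|=d$, so $f(S)-\pi(S)\le f(C)-\pi(C)+d^2$. Since $d^2\le\varepsilon sd/2\le\varepsilon f(C)$, we get (4).

*Case 2: $d>\varepsilon s/2$.* Now $s^2\le4f(C)/\varepsilon$ and $\operatorname{vol}(C)\le s^2+2f(C)\le6f(C)/\varepsilon$. Put $\eta=\varepsilon^2/36$, and call a vertex *light* if its degree is at most $s/\eta$.

Start with $U=\emptyset$. While some light vertex of $C$ has more than $\eta s$ neighbors in $C\setminus U$, add all its neighbors to $U$. There are at most $1/\eta$ steps. Hence $|U|\le s/\eta^2$, and there are polynomially many possibilities for $U$.

An edge of $G[C]$ that is not inside $U$ has an end outside $U$. Charge the edge to its other end $u$. A light $u$ is charged at most $\eta s$ times, and any other $u$ at most $s\le\eta\deg u$ times. Thus

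$$e(C\cap U)\ge e(C)-\eta\big(s^2+\operatorname{vol}(C)\big).$$

The weak regularity lemma [9], in its deterministic form [8], gives in polynomial time a partition $U_1,\dots,U_m$ of $U$, with $m$ bounded in terms of $\eta$, that has the following property. For every $X\subseteq U$, the numbers $|X\cap U_i|$ determine $e(X)$ up to an error of $\eta^5|U|^2\le\eta s^2$.

Minimize $\frac12\operatorname{vol}(S)-\pi(S)$ over the feasible sets that have the same counts as $C$ in $U_1,\dots,U_m,V\setminus U$. The result satisfies $|S|=s$ and $e(S)\ge e(C\cap U)-2\eta s^2$. By (1),

$$f(S)-\pi(S)\le f(C)-\pi(C)+2\eta\big(3s^2+\operatorname{vol}(C)\big)\le(1+\varepsilon)f(C)-\pi(C).\qquad∎$$

**Lemma 3.** *For a tractable class and fixed $0<\varepsilon\le1$, one can find in polynomial time a solution $\lambda$ of (2) with $\operatorname{val}(\lambda)\le(1+2\varepsilon)\rho^*$.*

*Proof.* If $\rho^*=0$, the components of $G$ give the solution. Otherwise, for $j=1,\dots,n^2$, run the ellipsoid method [12] on the system

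$$\pi(V)\ge(1+2\varepsilon)j,\qquad\pi(S)\le f(S)\quad\text{for all nonempty feasible }S.$$

When a query point satisfies the first inequality, test the set given by Lemma 2. Abandon the run if the inequality for this set also holds.

The run with $j=\rho^*$ is never abandoned. Indeed, if $\pi(V)\ge(1+2\varepsilon)\rho^*$, then some cluster $C$ of $M^*$ has $\pi(C)>(1+\varepsilon)f(C)$, and (4) gives a violated inequality. So this run ends with an infeasible subsystem of polynomial size.

Restrict (2) to the blocks and the sets found in all runs. By duality, its optimum is at most $(1+2\varepsilon)\rho^*$. Solve this restricted program. ∎

### 2.2 Rounding Procedures

In this subsection $H$ is arbitrary, and $\lambda$ is any solution of (2), given by its nonzero entries. Both procedures start with $R=V$. While $R\ne\emptyset$, they choose a set $T\subseteq R$, make it a cluster, and delete it from $R$.

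**Procedure CR$(\lambda)$** (cluster rounding [6, 15]).

**Iteration.** Among the sets meeting $R$, choose $S$ with probability proportional to $\lambda_S$. Put $T=S\cap R$.

**Procedure PR$(\lambda)$** (pivot rounding).

**Iteration.**

**Step 1.** Choose a *pivot* $w\in R$ uniformly. Choose a set $S\ni w$ with probability $\lambda_S$.

**Step 2.** Choose $r$, and $r_B$ for every block $B$, independently and uniformly in $(0,\frac12)$.

**Step 3.** With $B(v)$ denoting the block of $v$, put

$$T=\{v\in R:\ y_{vw}>1-r\}\ \cup\ \{v\in S\cap R:\ y_{vw}>\max(r,r_{B(v)})\}.$$

**End.**

**Lemma 4.** *Both procedures stop after at most $n$ iterations and create only feasible clusters. Procedure **CR** puts $u$ and $v$ together with probability $y_{uv}/(2-y_{uv})$.*

*Proof.* Both $y_{vw}$ and membership in $S$ are constant on blocks. So $T$ is always a nonempty union of blocks. In **CR** it is a subset of a feasible set. Also, $u$ and $v$ end up together exactly when the first chosen set that meets $\{u,v\}$ contains both, which gives the stated probability.

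Suppose that in **PR** the set $T$ contains vertices $u,v$ from conflicting blocks. No feasible set contains both. Therefore $y_{uw}+y_{vw}\le1$, and one of the two, say $u$, is outside $S$. Then $y_{uw}>1-r$ and $y_{vw}>r$, a contradiction. ∎

Give a pair with $y_{uv}=c$ the *budget*

$$\beta_{uv}=\frac{11}{2}\cdot\frac{(1-c)^2}{2-c}\quad\text{if it is an edge},\qquad\beta_{uv}=\frac{11}{2}\cdot\frac{c(3-2c)}{4-2c}\quad\text{if it is a non-edge}.$$

We shall show that the expected cost of **PR** is at most the sum of the budgets. A pair $uu$ is treated as an edge, so its budget is 0.

Fix an iteration and its set $R$. Call a pair *strong* if its $y$-value is at least $\frac12$, and *weak* otherwise. Given the pivot $w$, a vertex $v\in R$ enters $T$ with probability $q(y_{vw})$, where

$$q(c)=4c^3\quad(c<\tfrac12),\qquad q(c)=1-2(1-c)^2\quad(c\ge\tfrac12).$$

Let $u,v,w\in R$, not necessarily distinct. Given the pivot $w$, let $J$, $\Delta$ and $D$ be the probabilities that both, exactly one, and at least one of the events $u\in T$, $v\in T$ occur. Put $Q=q(y_{uw})+q(y_{vw})$. Then

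$$2J=Q-\Delta,\qquad2D=Q+\Delta,\qquad0\le\Delta\le\min(Q,2-Q).$$

The probability that $u,v\in S$ is $t=\sum_{S\ni u,v,w}\lambda_S$. This number is symmetric in $u,v,w$, and

$$y_{uw}+y_{vw}-1\le t\le y_{uv}.\tag{5}$$

In particular, $1-y$ satisfies the triangle inequality.

Write $c=y_{uv}$ and $\beta=\beta_{uv}$. The *surplus* $F(u,v;w)$ is $\beta D-\Delta$ if $uv$ is an edge, and $\beta D-J$ otherwise. We work with the corrected surplus

$$P=P(u,v;w)=2F(u,v;w)-2J+q(c)Q.$$

For edges and non-edges, respectively, it equals

$$P=(\beta-1+q(c))Q-(1-\beta)\Delta=(2\beta-2+q(c))Q+2(1-\beta)J,\tag{6}$$

$$P=2\beta D-4J+q(c)Q=(\beta-2+q(c))Q+(\beta+2)\Delta.\tag{7}$$

In both cases the coefficient of $\beta$ is $2D\ge0$. So in lower bounds on $P$ we may replace $\beta$ by any smaller number.

**Lemma 5.** *Let $uv$ be strong, and put $x=1-c$ and $\omega=4x^2-2x^4$. Then*

$$P\ge-(1-2x^2)(1-4x^2)Q,\tag{8}$$

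$$P\ge\tfrac12(7x-3)Q+\tfrac52(1-2x)J.\tag{9}$$

*If $uw$ and $vw$ are also strong, then*

$$P\ge(\omega-2x^2)Q-(1-\omega)(2-Q).\tag{10}$$

*Proof.* Here $0\le x\le\frac12$, $q(c)=1-2x^2$ and $\omega\le\frac78$.

*Edges.* We have $\beta=\frac{11x^2}{2(1+x)}\ge\omega$, because $(1+x)(4-2x^2)\le6-2(1-x)^2\le\frac{11}2$. Put $\omega$ in place of $\beta$ in (6). The first expression gives (10). The second gives $P\ge(-1+6x^2-4x^4)Q$, which implies (8).

Also $\beta\ge x^2+\frac14(7x-1)$. This is equivalent to $1-6x+11x^2-4x^3\ge0$, and the left side is at least $(1-3x)^2$. Substitution in (6) gives $P\ge\frac12(7x-3)Q+(\frac52-\frac72x-2x^2)J$, which implies (9).

*Non-edges.* We have $\beta\ge\frac{11}6$, which is equivalent to $(2c-1)(4-3c)\ge0$. By (7),

$$P\ge(\tfrac56-2x^2)Q+3\Delta\ge\tfrac13Q.\tag{11}$$

This gives (8). Since $J\le Q/2$, the right side of (9) is at most $(x-\frac14)Q$, so (9) follows too.

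If $x\le0.45$, then $\omega<\frac56$ and (11) gives (10). Let $x>0.45$. By (11) and $\omega\le\frac78$, it suffices to prove $3\Delta\ge Q/6-\frac14$. Assume $y_{uw}\ge y_{vw}$.

If $y_{uw}\le0.64$, then $Q<\frac32$ and there is nothing to prove. Otherwise the event $u\in S$, $v\notin S$ has probability $y_{uw}-t\ge y_{uw}-c>0.09$. On this event $u\in T$, while $v\notin T$ with probability $2(1-y_{vw})$. The latter is at least $x$ by the triangle inequality. Hence $3\Delta>3\cdot0.09\cdot0.45>\frac1{12}\ge Q/6-\frac14$. ∎

For a weak non-edge, concavity of $(3-2c)/(4-2c)$ on $[0,\frac12]$ gives

$$2\beta\ge\gamma(c):=\tfrac{33}4c-\tfrac{11}6c^2\ge\tfrac{22}3c.\tag{12}$$

**Lemma 6.** *Let $uv$ be weak.*

1. *If $uv$ is an edge, then $P\ge(5Q-\Delta)/12\ge Q/3$.*
2. *If at least one of $uw,vw$ is weak, then $P\ge\frac43c^2Q$.*

*Proof.* For an edge, $\beta\ge\frac{11}{12}$. The function $\beta-1+4c^3$ of $c$ is convex on $[0,\frac12]$. At $c=\frac12$ it has value $\frac5{12}$ and derivative $-\frac1{18}$. So it is at least $\frac5{12}$ on this interval, and (6) proves part 1. Part 2 for edges follows.

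Let $uv$ be a non-edge, and put $a=y_{uw}$ and $b=y_{vw}$. We claim that

$$J\le cQ\quad\text{or}\quad J\le2c(1-c)D.\tag{13}$$

Suppose that both $uw$ and $vw$ are weak, with $a\le b$. Since $c<1$, the vertices $u,v$ lie in different blocks. Hence $J=8a^2bt\le4(a^3+b^3)c=cQ$.

Now suppose that $uw$ is strong and $vw$ is weak. Put $h=a+b-1$, so that $h\le t\le c$ by (5).

If $h\le0$, both vertices can enter $T$ only when both are in $S$. Then $J=4b^2t$ and $Q\ge\frac12+4b^3\ge4b^2$, so $J\le cQ$.

If $h>0$, they can also both enter when $v\in S$, $u\notin S$ and $1-a<r<b$. Thus

$$J=2b\big(2bt+2(b-t)h\big)\le2b\big(t+(1-2t)h\big)\le2b\big(c+(1-2c)h\big).$$

Moreover, $Q-2b(1+2h-2h^2)=(1-2b)(1-2b^2-2h^2)\ge0$. Therefore

$$\frac JQ\le\frac{c+(1-2c)h}{1+2(1-c)h}.$$

The right side is monotone in $h\in[0,c]$. Since $Q=J+D$, its values at the two endpoints give the two alternatives of (13).

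In the first alternative $D\ge(1-c)Q$, and (7) and (12) give

$$P-\tfrac43c^2Q\ge\big(\tfrac{22}3c(1-c)-4c+4c^3-\tfrac43c^2\big)Q=\tfrac23c(1-2c)(5-3c)Q\ge0.$$

In the second, $P\ge(\gamma(c)-8c(1-c))D\ge6c^2D\ge3c^2Q$. ∎

**Lemma 7.** *For all $u,v,w\in R$, not necessarily distinct,*

$$P(u,v;w)+P(u,w;v)+P(v,w;u)\ge0.$$

*Proof.* Number the three pairs 1, 2, 3. The quantities $P_i,Q_i,J_i,D_i$ refer to pair $i$ with the opposite vertex as the pivot. Put $\Sigma=P_1+P_2+P_3$.

*Case 1: no pair is strong.* Each $P_i$ is nonnegative by Lemma 6.

*Case 2: only pair 1 is strong.* Let the $y$-values be $1-x,a,b$, so that $|a-b|\le x$. By Lemma 6,

$$P_2+P_3\ge\tfrac43(1-2x^2)\big(a^2(1+4b^3)+b^2(1+4a^3)\big).$$

We have

$$a^2b^3+a^3b^2=a^5+b^5-(a-b)^2(a+b)(a^2+ab+b^2)\ge a^5+b^5-3x^2(a^3+b^3).$$

Also $a^2+4a^5-3a^3=a^2(1+a)(1-2a)^2\ge0$, and likewise for $b$. Hence

$$P_2+P_3\ge(1-2x^2)(1-4x^2)\cdot4(a^3+b^3).$$

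Since $Q_1=4(a^3+b^3)$, inequality (8) gives $\Sigma\ge0$.

*Case 3: all pairs are strong.* Let the values be $1-x_i$. Then $Q_i=2-2x_j^2-2x_l^2$ for $\{i,j,l\}=\{1,2,3\}$. Summing (10),

$$\Sigma\ge8\sum_{i<j}x_i^2x_j^2-4\sum_ix_i^4=4(x_1+x_2+x_3)\prod_{i=1}^3(x_1+x_2+x_3-2x_i).$$

This is nonnegative by the triangle inequality.

*Case 4: only pair 3 is weak.* Let the values be $1-x_1$, $1-x_2$, $c$. Put

$$s=1-x_1-x_2,\qquad\delta=(x_1-x_2)^2,\qquad Q_0=1+2s-s^2.$$

By (5), $0\le s\le t\le c<\frac12$. We have

$$Q_1=1-2x_2^2+4c^3,\quad Q_2=1-2x_1^2+4c^3,\quad Q_3=Q_0-\delta,\quad J_1,J_2\ge4c^2t\ge4c^2s.$$

A direct expansion gives

$$\sum_{i=1}^2\tfrac12(7x_i-3)Q_i=(1-7s)\big(\tfrac14Q_0+2c^3\big)+\tfrac14(13-7s)\delta.$$

So (9) implies

$$P_1+P_2\ge(1-7s)\big(\tfrac14Q_0+2c^3\big)+20c^2s^2+\delta.\tag{14}$$

*(a) Pair 3 is an edge.* Lemma 6 gives $P_3\ge0$. Together with $\Delta\le2-Q$, it also gives $P_3\ge\frac12Q_3-\frac16$. If $s\le\frac17$, then (14) is nonnegative and we are done. Otherwise

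$$2(1-7s)c^3+20c^2s^2\ge c^2(1-7s+20s^2)\ge s^2(1-7s+20s^2),$$

because the quadratic in parentheses is positive. Consequently,

$$\begin{aligned}\Sigma&\ge\tfrac7{12}-\tfrac14s-\tfrac{13}4s^2-\tfrac{21}4s^3+20s^4\\&=\tfrac5{16}(8s^2-s-1)^2+\big(\tfrac{13}{48}-\tfrac78s+\tfrac{23}{16}s^2-\tfrac14s^3\big).\end{aligned}$$

The last bracket is at least $\frac14-s+s^2\ge0$.

*(b) Pair 3 is a non-edge.* Both its vertices are outside $S$ with probability $t-s$. Hence

$$1-D_3=2(t-s)\min(x_1,x_2)\le(c-s)(1-s).$$

By (7), (12) and $J_3=Q_3-D_3$, we have $P_3\ge(\gamma(c)+4)D_3-(4-4c^3)Q_0$. Adding (14) gives $\Sigma\ge\Phi(c)$, where

$$\Phi(c)=(\gamma(c)+4)\big(1-(c-s)(1-s)\big)+(6-6s-4s^2)c^3+20c^2s^2-\tfrac14(15+7s)Q_0.$$

Since $6-6s-4s^2\ge2$ and $c^3-s^3\ge(c-s)c^2$,

$$\begin{aligned}\Phi(c)-\Phi(s)&\ge(c-s)\big(\tfrac{33}4-\tfrac{11}6(c+s)-(\gamma(c)+4)(1-s)+2c^2\big)\\&\ge(c-s)\big(\tfrac{17}4-\tfrac{121}{12}c+\tfrac{23}6c^2\big)\ge0.\end{aligned}$$

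Here the last quadratic decreases on $[0,\frac12]$ to the value $\frac16$. Finally, using $s^3\ge\frac12s^2-\frac1{16}s$,

$$\Phi(s)=\tfrac14-s-\tfrac{19}{12}s^2+\tfrac{31}4s^3+14s^4-4s^5\ge\tfrac14-\tfrac{95}{64}s+\tfrac{55}{24}s^2.$$

This is positive, because $(95/64)^2<55/24$. ∎

**Theorem 1.** *Let $\lambda$ be a solution of (2) for an instance of **CGC** with an arbitrary conflict graph. Let $M'$ and $M''$ be the cluster graphs returned by **CR** and **PR**. Both are feasible, and*

$$\mathbb E\min\{\rho(G,M'),\rho(G,M'')\}\le\tfrac{22}{15}\operatorname{val}(\lambda).$$

*Proof.* Fix an iteration of **PR**, and put $\mu_w=\sum_{v\in R}q(y_{vw})=\mathbb E(|T|\mid w)$. Sum over all $(u,v,w)\in R^3$. Since $y$ is symmetric,

$$\sum2J=2\sum_w\mathbb E(|T|^2\mid w)\ge2\sum_w\mu_w^2=\sum q(y_{uv})\,Q.$$

Thus $2\sum F\ge\sum P$. By Lemma 7, $\sum P\ge0$.

Say that a pair of distinct vertices is *settled* in the first iteration that removes at least one of them. An edge is then a disagreement if exactly one end is removed. A non-edge is a disagreement if both ends are removed. Since $F(u,u;w)=0$, the expected budget of the pairs settled in this iteration exceeds their expected cost by $\frac1{2|R|}\sum F\ge0$.

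Every pair is settled exactly once. Summing over the iterations gives

$$\mathbb E\rho(G,M'')\le\sum_{uv}\beta_{uv}.$$

Now bound $\frac{11}{15}\mathbb E\rho(G,M')+\frac4{15}\mathbb E\rho(G,M'')$ using this inequality and Lemma 4. An edge with value $c$ contributes

$$\frac{11}{15}\cdot\frac{2(1-c)}{2-c}+\frac{22}{15}\cdot\frac{(1-c)^2}{2-c}=\frac{22}{15}(1-c),$$

and a non-edge contributes

$$\frac{11}{15}\cdot\frac{c}{2-c}+\frac{11}{15}\cdot\frac{c(3-2c)}{2-c}=\frac{22}{15}c.$$

By (3), the total is $\frac{22}{15}\operatorname{val}(\lambda)$. The minimum of two numbers is at most any weighted mean of them. ∎

### 2.3 $(22/15+\varepsilon)$-Approximation Algorithm for Tractable Conflict Graphs

**Algorithm A.**

**Input:** an instance of **CGC** whose conflict graph belongs to a fixed tractable class.

**Output:** a cluster graph $M$ with feasible clusters.

**Step 1.** Compute $\lambda$ by Lemma 3, with $\varepsilon/3$ in place of $\varepsilon$.

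**Step 2.** Run **CR**$(\lambda)$ and **PR**$(\lambda)$. Let $M$ be the result that is closer to $G$.

**Theorem 2.** *Fix $0<\varepsilon\le1$ and a tractable class of conflict graphs, for example the chordal graphs. Algorithm **A** runs in polynomial time, always satisfies all constraints, and*

$$\mathbb E\rho(G,M)\le\big(\tfrac{22}{15}+\varepsilon\big)\rho(G,M^*).$$

*Proof.* Combine Lemmas 1 and 3 with Theorem 1, and note that $\frac{22}{15}(1+\frac23\varepsilon)\le\frac{22}{15}+\varepsilon$. ∎

A clique together with isolated vertices is chordal, so we obtain the following special case.

**Theorem 3.** *For each fixed $\varepsilon>0$, problem **OSGC** has a randomized $(\frac{22}{15}+\varepsilon)$-approximation algorithm. Its running time is a polynomial in $n$ that does not depend on the number or the sizes of the seed sets.*

## 3 Limits of the Result

### 3.1 Bipartite Conflict Graphs

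For a hypergraph with vertex set $X$ and $N$ nonempty hyperedges, let $\mathcal E(Y)$ be the set of hyperedges contained in $Y\subseteq X$. We use a theorem of Manurangsi, which assumes the Small Set Expansion Hypothesis [10].

**Lemma 8.** [16] *Under the Small Set Expansion Hypothesis, for every $\delta>0$ it is NP-hard to distinguish the following two cases:*

1. *$X$ has a bisection $X_0,X_1$ with $|\mathcal E(X_0)|,|\mathcal E(X_1)|\ge(\frac12-\delta)N$;*
2. *$|\mathcal E(Y)|\le\delta N$ whenever $|Y|\le|X|/2$.*

**Theorem 4.** *Under the Small Set Expansion Hypothesis, for every $\varepsilon>0$ it is NP-hard to approximate **CGC** within $\frac32-\varepsilon$, even when all blocks are single vertices and $H$ is bipartite.*

*Proof.* By repeating the hyperedges we may assume that $N$ is large. Let $V$ consist of two copies $V_1,V_2$ of the set of hyperedges. A vertex of $V_1$ conflicts with a vertex of $V_2$ when their hyperedges intersect. This is the bipartite complement of the graph used for bicliques in [16].

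In $G$, join every vertex of $V_1$ to every vertex of $V_2$. Take an $N\times N$ principal submatrix of a symmetric Sylvester–Hadamard matrix of order less than $2N$. Inside each $V_i$, put edges at its positive off-diagonal entries.

The submatrix has spectral norm at most $\sqrt{2N}$. So the numbers of edges and non-edges inside any $C\subseteq V_i$ differ by $O(\sqrt N\,|C|)$. Apply this to $V_i$ itself and to its intersections with the clusters. It follows that every clustering has $N^2/4+O(N^{3/2})$ disagreements inside $V_i$. Its total cost is therefore

$$\tfrac32N^2-\sum_C|C\cap V_1|\,|C\cap V_2|+O(N^{3/2}),\tag{15}$$

where the sum is over its clusters.

In case 1, form one cluster from $\mathcal E(X_0)$ in $V_1$ and $\mathcal E(X_1)$ in $V_2$. Form a second with the roles exchanged, and leave the other vertices single. All these clusters are feasible. The sum in (15) is at least $2(\frac12-\delta)^2N^2$, so $\rho^*\le(1+2\delta+o(1))N^2$.

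In case 2, let $C$ be feasible. The hyperedges of $C\cap V_1$ and those of $C\cap V_2$ cover disjoint subsets of $X$, and one of these subsets has size at most $|X|/2$. So one side of $C$ has at most $\delta N$ vertices, and the term of $C$ in (15) is at most $\delta N|C|$. Hence $\rho^*\ge(\frac32-2\delta-o(1))N^2$.

Taking $\delta$ small completes the proof. ∎

Since $22/15<3/2$, Theorem 2 does not extend to bipartite or to perfect conflict graphs, unless the hypothesis fails or $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.2 A Prescribed Number of Clusters

**Theorem 5.** *Consider **CGC** with the additional requirement that there be exactly $k$ clusters, where $k$ is part of the input. For every $\varepsilon>0$ it is NP-hard to approximate this problem within $n^{1/2-\varepsilon}$, even on feasible instances whose conflict graph is split, and hence chordal.*

*Proof.* Take a 3-CNF formula with $p$ variables and $m$ clauses, and a positive integer $W$. Put $k=2p$ and create the following blocks:

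- one single-vertex seed for each literal, with all seeds in conflict with each other;
- a block of size $W^2$ for each variable, in conflict with all seeds except those of its two literals;
- a block of size $W$ for each clause, in conflict with all seeds except those of its literals.

The conflict graph is split. Let $G$ be the disjoint union of cliques on the blocks. Solutions with $k$ clusters exist, and each of their clusters contains exactly one seed.

If the formula is satisfiable, put each variable block with its false literal and each clause block with one of its true literals. The cost is at most $(p+m^2)W^2$.

If the formula is unsatisfiable, take any solution and declare false the literals that received variable blocks. Some clause then has only false literals. Its block shares a cluster with a variable block, so the cost is at least $W^3$.

The gap is $W/(p+m^2)$, while $n\le(3p+m)W^2$. Taking $W$ to be a sufficiently large fixed power of $p+m$ makes the gap exceed $n^{1/2-\varepsilon}$. ∎
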